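\documentclass[a4paper,10pt]{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{thrm}{Theorem}[section]
\newtheorem{lmm}[thrm]{Lemma}
\newtheorem{prpstn}[thrm]{Proposition}
\theoremstyle{definition}
\newtheorem{dfntn}[thrm]{Definition}
\newtheorem{xmpl}[thrm]{Example}
\newtheorem{rmrk}[thrm]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\PP}{\mathcal{P}_2}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Cov}{\mathcal{C}}
\newcommand{\FG}{\mathbf{F}_G}
\newcommand{\Oi}{\Omega^\circ}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dv}{\operatorname{div}}
\renewcommand{\d}{\,\mathrm{d}}

\begin{document}
\title{Gas Dynamics as the Limit of Generalized Discrete Splines\\ in Wasserstein Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

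\begin{abstract}
This paper determines the continuum limit of the time discrete Wasserstein spline energy that Justiniano, Rumpf and Erbar built from generalized barycenters. On Gaussian curves this energy is known to be consistent with the squared covariant acceleration. On the full Wasserstein space in dimension at least two, its $\Gamma$-limit is shown to be a different functional: the least squared force needed to drive a gas with an arbitrary nonnegative stress tensor and one global energy balance. The reason is that ties between optimal transport plans act as elastic collisions which cost no energy. The curves of zero limit energy are characterized by a concavity property of the Wasserstein distance. They include the densities of all energy conserving solutions of the Euler equations of a monatomic gas. On Gaussian curves with diagonal covariance the limit is reduced to a control problem in finite dimensions. Finally, four Gaussian key frames are given for which the discrete splines cease to be absolutely continuous and have less energy than any path spline.
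\end{abstract}

\section{Introduction}
In this paper we ask which functional is approximated by the generalized discrete spline energy of Justiniano, Rumpf and Erbar \cite{JRE} when all probability measures are allowed to compete. We compute its $\Gamma$-limit in every dimension $d\geq2$.

Two notions of cubic spline for probability measures were proposed by Benamou \emph{et al.}\ \cite{BGV} and by Chen \emph{et al.}\ \cite{CCG}. E-splines minimize the integrated squared covariant acceleration in the sense of \cite{Gi}. P-splines minimize $\E\int_0^1|\ddot X_t|^2\d t$ among random curves with prescribed laws at the key frame times, and form a relaxation of the former. Chewi \emph{et al.}\ \cite{Ch} showed that the two notions differ already for Gaussian data. Brigati \emph{et al.}\ \cite{BMQ} developed the kinetic formulation of the acceleration cost, and Banerjee \emph{et al.}\ \cite{BLM} recently used a surrogate of the E-spline energy for trajectory inference.

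Following the variational time discretization of Heeren \emph{et al.}\ \cite{HRW}, the authors of \cite{JRE} replace the Euclidean midpoint in a second difference quotient by a barycenter. One of their two energies is
\begin{equation}\label{eq:FG}
\FG^K(\mu_0,\dots,\mu_K)=4K^3\sum_{k=1}^{K-1}\inf_{\tilde\mu_k}\W^2(\mu_k,\tilde\mu_k),
\end{equation}
where $\tilde\mu_k$ ranges over the generalized barycenters of $\mu_{k-1}$ and $\mu_{k+1}$ with base point $\mu_k$. They prove that $\FG^K$ is consistent with the E-spline energy along smooth Gaussian curves in every dimension \cite[Prop.~4.4]{JRE}. They also prove Mosco convergence within the Gaussians with diagonal covariance \cite[Thm.~5.5]{JRE}, where both kinds of barycenter agree. To our knowledge, no $\Gamma$-limit has been published beyond this class.

One might expect the limit to lie between the P-spline and the E-spline energy. A small example shows otherwise. For orthogonal vectors $p,q$ put
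\[
\mu_{k+i}=\tfrac12(\delta_{z_i}+\delta_{-z_i}),\qquad z_i=|i|\,p+(i+1)\,q .
\]
Since $z_i\cdot z_{i+1}\geq0$, the matching $\pm z_i\mapsto\pm z_{i+1}$ is always optimal. Between $\mu_{k-1}$ and $\mu_k$ the opposite matching is optimal as well, and the $k$-th term of \eqref{eq:FG} may use it. Then all terms vanish, although the velocities turn from $\pm K(q-p)$ to $\pm K(q+p)$. Thus, elastic collisions are free. Ties can also involve about $K$ particles on a closed curve. Such a tie exchanges kinetic energy between distant points and reverses the circulation along the curve in a single time step.

We show that this accounts for the entire limit. Consider the system
\begin{equation}\label{eq:gas}
\begin{gathered}
\partial_t\mu+\dv(\mu u)=0,\qquad \dv\big[\partial_t(\mu u)+\dv(\mu\,u\otimes u+R)-\mu a\big]=0,\qquad R\geq0,\\
\frac12\frac{\mathrm d}{\mathrm dt}\Big(\int|u|^2\d\mu_t+\theta\Big)=\int u\cdot a\d\mu_t+b\sqrt\theta,\qquad\theta=\int\tr R_t .
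\end{gathered}
\end{equation}
It describes a gas with stress tensor $R$, driven by a force $a$ and heated or cooled through a scalar control $b(t)$. Our main result, Theorem~\ref{thm:main}, states that $\FG^K$ $\Gamma$-converges to
\[
\G(\mu)=\min\int_0^1\Big(\int|a|^2\d\mu_t+b^2\Big)\d t ,
\]
where the minimum runs over all solutions of \eqref{eq:gas} with density $\mu$. No regularity is assumed for the curve $\mu$. The same holds with the path energy regularization of \cite{JRE}.

Theorem~\ref{thm:zero} describes the zero set of $\G$ in purely metric terms. Besides geodesics, it contains energy conserving solutions of the Boltzmann equation and of the compressible Euler equations with adiabatic exponent $1+2/d$. Theorem~\ref{thm:frames} shows that the effect is visible in the interpolation problem of \cite{JRE}. For suitable Gaussian key frames the minimal discrete energy tends to zero, while the P-spline and E-spline energies are bounded away from zero.

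Variational time discretizations of gas dynamics by minimal acceleration were designed by Gangbo and Westdickenberg \cite{GW} and by Cavalletti \emph{et al.}\ \cite{CSW}. There the internal energy is part of the functional, and in \cite{CSW} nonnegative stress tensors appear as multipliers of a monotonicity constraint. The energy \eqref{eq:FG} contains neither ingredient. Two ideas in our proofs are borrowed. The approximation of closed measures by closed curves in Lemma~\ref{lem:loops}(i) is a form of the equivalence of closed and holonomic measures, see Ma\~n\'e \cite{Ma} and Bernard \cite{Be}. The separation argument in Theorem~\ref{thm:zero} is in the spirit of the characterization of the convex order by Wiesel and Zhang \cite{WZ}.

\paragraph{Organization.}
Section~\ref{sec:back} fixes the notation and recalls the discrete energy. Section~\ref{sec:gas} defines the limit functional and proves the lower bound. In Section~\ref{sec:real} every solution of \eqref{eq:gas} is approximated by discrete paths. Section~\ref{sec:conv} contains the convergence theorem and the description of the zero set. Section~\ref{sec:gauss} treats Gaussian distributions.

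\section{Background}\label{sec:back}
\subsection{Review of optimal transport}
Throughout, $d\geq2$ and $\Omega\subseteq\R^d$ is closed and convex, with $0$ in its interior $\Oi$. The choice $\Omega=\R^d$ is allowed. We write $\W$ for the quadratic Wasserstein distance on $\PP(\Omega)$ and use the following standard facts \cite{AGS,Vi}. The function $\W^2$ is jointly convex. The optimal plan is unique if a marginal is absolutely continuous. A plan is optimal if and only if its support is \emph{cyclically monotone}, that is,
\begin{equation}\label{eq:cm}
\sum_i y_i\cdot(x_{i+1}-x_i)\leq0
\end{equation}
for every finite cycle of points $(x_i,y_i)$ in the support. The maximum of $\E[x\cdot y]$ over all couplings of $\mu$ and $\nu$ is
\[
\Cov(\mu,\nu)=\tfrac12\big(\W^2(\mu,\delta_0)+\W^2(\nu,\delta_0)-\W^2(\mu,\nu)\big).
\]

\subsection{Generalized discrete splines}
Let $h=1/K$ and $t_k=kh$. A \emph{discrete path} is a tuple $\bm\mu^K=(\mu_0,\dots,\mu_K)\in\PP(\Omega)^{K+1}$. For $\mu\in C([0,1];\PP(\Omega))$ we write $\bm\mu^K\to\mu$ if $\max_k\W(\mu_k,\mu_{t_k})\to0$.

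Given a coupling $\Pi_k$ of $\mu_{k-1},\mu_k,\mu_{k+1}$, we denote its variables by $(x^-,x,x^+)$ and its expectation by $\E_k$, and put
\[
v^-=K(x-x^-),\quad v^+=K(x^+-x),\quad \bar v=\tfrac12(v^-+v^+),\quad A=K(v^+-v^-).
\]
We write $\Pi_k\in U_k$ if the laws of $(x^-,x)$ and $(x,x^+)$ are optimal plans. By \cite[Def.~3.5]{JRE}, the generalized barycenters in \eqref{eq:FG} are the laws of $\frac12(x^-+x^+)$ under $\Pi_k\in U_k$. Adding two instances of \eqref{eq:cm} shows that $(x,\frac12(x^-+x^+))$ is an optimal coupling. Hence
\begin{equation}\label{eq:FG2}
\FG^K(\bm\mu^K)=h\sum_{k=1}^{K-1}\inf_{\Pi_k\in U_k}\E_k|A|^2 .
\end{equation}
For $\delta\geq0$ the regularized energy is $\FG^{\delta,K}=\FG^K+\delta K\sum_{k=0}^{K-1}\W^2(\mu_k,\mu_{k+1})$. For a curve $X$ of class $H^2$, Jensen's inequality gives
\begin{equation}\label{eq:jensen}
K^3|X_{t_{k+1}}-2X_{t_k}+X_{t_{k-1}}|^2\leq\int(1-K|t-t_k|)_+|\ddot X_t|^2\d t ,
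\end{equation}
and the weights on the right sum to at most one.

\section{Gas flows in Wasserstein spaces}\label{sec:gas}
\subsection{Definition of the limit energy}
We identify a curve $\mu\in C([0,1];\PP(\Omega))$ with the measure $\mathrm dt\otimes\mu_t$. The norm of $L^2(\mu_t)$ is denoted by $\|\cdot\|$.

\begin{dfntn}
A \emph{gas flow} over $\mu$ consists of vector fields $u,a\in L^2(\mu)$, a function $b\in L^2(0,1)$, and a finite measure $R=\mathrm dt\otimes R_t$ on $(0,1)\times\Omega$ with values in the positive semidefinite matrices. With $\theta=\tr R_t(\Omega)$ and $e=\|u_t\|^2+\theta$, we require that for all $\phi\in C_c^\infty(\R^d)$, as distributions in time,
\begin{align}
\frac{\mathrm d}{\mathrm dt}\int\phi\d\mu_t&=\int\nabla\phi\cdot u\d\mu_t,\label{eq:g1}\\
\frac{\mathrm d}{\mathrm dt}\int\nabla\phi\cdot u\d\mu_t&=\int\big(D^2\phi(u,u)+\nabla\phi\cdot a\big)\d\mu_t+\int D^2\phi:\mathrm dR_t,\label{eq:g2}\\
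\tfrac12\dot e&=\int u\cdot a\d\mu_t+b\sqrt\theta.\label{eq:g3}
\end{align}
Its \emph{action} is $\int_0^1(\|a_t\|^2+b^2+\delta e)\d t$. We let $\G^\delta(\mu)\in[0,\infty]$ be the infimum of the action over all gas flows over $\mu$, and $\G=\G^0$.
\end{dfntn}

By a cutoff, \eqref{eq:g1} and \eqref{eq:g2} extend to smooth $\phi$ with bounded Hessian. The next lemma rewrites the definition in linear variables.

\begin{lmm}\label{lem:linear}
Let $m,\Phi$ be vector valued and $M$ symmetric matrix valued finite measures on $(0,1)\times\Omega$. Assume that $\tr M$ has the time marginal $e\d t$, and that
\begin{equation}\label{eq:lin}
\begin{pmatrix}\mu&m^T\\ m&M\end{pmatrix}\geq0,\qquad\partial_t\mu+\dv m=0,\qquad\partial_t^2\mu=\dv\dv M-\dv\Phi .
\end{equation}
Let $S$ be the supremum of
\begin{equation}\label{eq:dual}
2\int\xi\cdot\mathrm d\Phi-\int|\xi|^2\d\mu-2\int\alpha\,\xi\cdot\mathrm dm-\int_0^1(\dot\alpha+\alpha^2)\,e\d t
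\end{equation}
over $\xi\in C_c^\infty((0,1)\times\R^d;\R^d)$ and $\alpha\in C_c^\infty(0,1)$. If $S<\infty$, there is a gas flow with
\begin{equation}\label{eq:vars}
m=u\mu,\qquad M=u\otimes u\,\mu+R,\qquad\Phi=a\mu
\end{equation}
and $\int(\|a\|^2+b^2)\d t=S$. Conversely, for every gas flow the measures \eqref{eq:vars} satisfy \eqref{eq:lin} and $S\leq\int(\|a\|^2+b^2)\d t$.
\end{lmm}
\begin{proof}
The matrix inequality is equivalent to $m=u\mu$ and $R:=M-u\otimes u\,\mu\geq0$. The expression \eqref{eq:dual} equals $2\ell-\|J\|_H^2$, where $H=L^2(\mu)\times L^2(0,1)$ and
\[
\ell=\int\xi\cdot\mathrm d\Phi-\tfrac12\int\dot\alpha e\d t,\qquad J=(\xi+\alpha u,\alpha\sqrt\theta)\in H .
\]
By the Riesz representation theorem, $S$ is the least value of $\|(a,b)\|_H^2$ among the pairs with $\ell=\langle(a,b),J\rangle_H$ for all $\xi,\alpha$. This identity says that $\Phi=a\mu$ and that \eqref{eq:g3} holds.
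\end{proof}

In particular, gas flows can be \emph{mixed} by averaging $(\mu,m,M,\Phi)$. Under mixing the action is convex and $\theta$ is concave.

\begin{xmpl}\label{ex:P}
Let $X$ be a random curve in $\Omega$ with $\E\|X\|_{H^2}^2<\infty$ and laws $\mu_t$. Take $m_t=\E[\dot X\delta_X]$, $M_t=\E[\dot X\otimes\dot X\delta_X]$ and $\Phi_t=\E[\ddot X\delta_X]$. The expression \eqref{eq:dual} becomes $\E\int(2\ddot X\cdot(\xi+\alpha\dot X)-|\xi+\alpha\dot X|^2)\d t$. Hence $\G^\delta(\mu)\leq\E\int(|\ddot X|^2+\delta|\dot X|^2)\d t$. So $\G$ lies below the P-spline energy, and below the E-spline energy of a regular curve.
\end{xmpl}

\begin{xmpl}\label{ex:euler}
In each of the following cases $a=0$, $b=0$, and $e$ is twice the conserved total energy. Thus $\G(\mu)=0$, provided the density $\mu$ is a continuous curve in $\PP(\R^d)$.
\begin{itemize}
\item Weak solutions of the Euler equations of a monatomic gas that conserve total energy. Here $R=p\,\mathrm{Id}$, and the internal energy density is $\frac d2p$. Shocks are allowed.
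\item Solutions $f$ of the Boltzmann equation that conserve mass and momentum locally and energy globally. Here $R=\int(v-u)\otimes(v-u)f\d v$.
\item Point masses with the repulsive pair potential $r^{-2}$. Here $R$ is the sum of the measures $2r^{-3}\,n\otimes n\,\mathcal H^1$ on the connecting segments, which have length $r$ and direction $n$.
\end{itemize}
\end{xmpl}

\subsection{Limits of discrete paths}
Let $\Pi_k$ be any couplings of three consecutive measures, and put $e_k=\frac12\E_k(|v^-|^2+|v^+|^2)$. Independently, choose a fair sign $\pm$ and a number $s\in[0,1]$ with density $2(1-s)$. Let $w=v^\pm$ and $y=x\pm shv^\pm\in\Omega$. For smooth $\phi$ with bounded Hessian, Taylor's formula gives
\begin{equation}\label{eq:taylor}
K^2\int\phi\d(\mu_{k+1}-2\mu_k+\mu_{k-1})=\E_k\big[\nabla\phi(x)\cdot A+D^2\phi(y)(w,w)\big].
\end{equation}
If $\phi\geq0$, summation by parts yields
\begin{equation}\label{eq:virial}
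h\sum_kt_k(1-t_k)\,\E_k\big[\nabla\phi(x)\cdot A+D^2\phi(y)(w,w)\big]\leq\int\phi\d(\mu_0+\mu_K).
\end{equation}

\begin{lmm}\label{lem:limit}
Let $\bm\mu^K\to\mu$, and assume that $\max_ke_k$ and $h\sum_k\E_k|\E_k[A\,|\,x]|^2$ are bounded. Then there are $m,M,\Phi,e$ satisfying the assumptions of Lemma~\ref{lem:linear} such that, along a subsequence and against compactly supported test functions,
\[
h\sum_k\delta_{t_k}\otimes\E_k[\bar v\,\delta_x]\to m,\qquad h\sum_k\delta_{t_k}\otimes\E_k[A\,\delta_x]\to\Phi,\qquad h\sum_ke_k\delta_{t_k}\to e\d t .
\]
\end{lmm}
\begin{proof}
These measures have bounded total variation, and so has $M^K=h\sum_k\delta_{t_k}\otimes\E_k[w\otimes w\,\delta_y]$. We extract limits, and note that $e\in L^\infty$. The last equation in \eqref{eq:lin} follows from \eqref{eq:taylor}. The continuity equation follows from
\[
\phi(x^+)-\phi(x^-)=2h\nabla\phi(x)\cdot\bar v+O\big(h^2(|v^-|^2+|v^+|^2)\big).
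\]
The measure $h\sum_k\delta_{t_k}\otimes\E_k[(1,w)\otimes(1,w)\,\delta_y]$ is positive semidefinite. Since $|y-x|\leq h|w|$ and $w$ has the conditional mean $\bar v$, it converges to the matrix in \eqref{eq:lin}.

It remains to show that $M^K$ loses no mass at infinity. Choose a smooth convex $\phi_1$ with bounded Hessian that vanishes on $B_1$ and satisfies $D^2\phi_1\geq\mathrm{Id}$ outside $B_2$. Inserting $L^2\phi_1(\cdot/L)$ in \eqref{eq:virial} gives
\[
\int_{|y|>2L}t(1-t)\d\tr M^K\leq C(\varepsilon_L+\sqrt{\varepsilon_L}),\qquad\varepsilon_L=\sup_{K,k}\int_{|x|>L}|x|^2\d\mu_k .
\]
The measures $\mu_k$ form a relatively compact subset of $\PP$, so $\varepsilon_L\to0$. Hence the time marginal of $\tr M$ is $e\d t$.
\end{proof}

\begin{prpstn}[Lower bound]\label{prop:liminf}
If $\FG^K(\bm\mu^K)$ and the second moments of the $\mu_k$ are at most $C$, then $\W(\mu_k,\mu_{k+1})\leq C'h$, with $C'$ depending only on $C$. If $\bm\mu^K\to\mu$ and $\liminf\FG^{\delta,K}(\bm\mu^K)$ is finite, there is a gas flow over $\mu$ whose action does not exceed this number.
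\end{prpstn}
\begin{proof}
Choose $\Pi_k\in U_k$ that realize \eqref{eq:FG2} up to a total error $h$. Put $e_{k+1/2}=K^2\W^2(\mu_k,\mu_{k+1})$. Whichever optimal plans are chosen, $\E_k|v^\pm|^2=e_{k\pm1/2}$. Therefore
\[
\big|\sqrt{e_{k+1/2}}-\sqrt{e_{k-1/2}}\big|\leq h\,(\E_k|A|^2)^{1/2},\qquad e_{k+1/2}-e_{k-1/2}=2h\,\E_k[A\cdot\bar v].
\]
The first relation bounds the oscillation of $k\mapsto\sqrt{e_{k+1/2}}$, and \eqref{eq:virial} with $\phi=|x|^2$ bounds a weighted average of the $e_k$. This proves the first claim.

For the second, pass to a subsequence realizing the lower limit and apply Lemma~\ref{lem:limit}. The path energy converges to $\int e\d t$. Evaluate $\xi$ at $(t_k,x)$ and $\alpha$ at $t_k$. From $|A|^2\geq2A\cdot(\xi+\alpha\bar v)-|\xi+\alpha\bar v|^2$ and $\E_k|\bar v|^2\leq e_k$ we obtain
\[
h\,\E_k|A|^2\geq h\,\E_k\big[2\xi\cdot A-|\xi|^2-2\alpha\,\xi\cdot\bar v\big]+\alpha\,(e_{k+1/2}-e_{k-1/2})-h\alpha^2e_k .
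\]
The sum of the right-hand sides converges to \eqref{eq:dual}, and Lemma~\ref{lem:linear} concludes the proof.
\end{proof}

\section{Discrete realization of gas flows}\label{sec:real}
We pass from gas flows to smooth kinetic densities, then to particle paths with finitely many velocity jumps, and finally to discrete paths. Each of these objects has a curve of measures and an action. For a discrete path the action is $\FG^{\delta,K}$. We say that an object is \emph{approximated} by a sequence if the curves converge uniformly in $\W$ and the upper limit of the actions is at most the given action. This relation is transitive by a diagonal argument.

\subsection{Regularization}
\begin{lmm}\label{lem:smooth}
Every gas flow is approximated by time dependent laws of a triple $(X,V,A)$ with the following properties. Their density $\sigma(t,x,v,A)$ is smooth and compactly supported in $[0,1]\times\Oi\times\R^{2d}$, the action is $\int\E(|A|^2+\delta|V|^2)\d t$, and for all smooth $\phi$
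\begin{equation}\label{eq:kin}
\begin{gathered}
\tfrac{\mathrm d}{\mathrm dt}\E\,\phi(X)=\E[\nabla\phi(X)\cdot V],\qquad\tfrac{\mathrm d}{\mathrm dt}\E|V|^2=2\,\E[V\cdot A],\\
\tfrac{\mathrm d}{\mathrm dt}\E[\nabla\phi(X)\cdot V]=\E[D^2\phi(X)(V,V)+\nabla\phi(X)\cdot A].
\end{gathered}
\end{equation}
\end{lmm}
\begin{proof}
\emph{Step 1: pointwise bounds.} Take $g\in C_c^\infty(\Oi)$ with $\int g^2=1$. Then $\mu=g^2\d x$, $u=0$, $R=\mu\,\mathrm{Id}$, $a=2\nabla g/g$, $b=0$ is a stationary gas flow. Mixing it in with a small weight, we may assume that $\theta$ has a positive lower bound. The next two operations preserve this property.

For $\lambda<1$ and $0\leq s\leq1-\lambda$, the time change $t\mapsto\lambda t+s$ yields the gas flow $(\lambda u,\lambda^2a,\lambda^2R,\lambda^2b)$, and it does not increase the action. Take $\lambda$ close to one and mix over $s$ with a smooth compactly supported density. Then $t\mapsto M_t$ is $C^1$ in total variation, and
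\[
|M_t|+|\partial_tM_t|\leq\Lambda_1,\qquad|\Phi_t|\leq\Lambda_2 .
\]
Here $\Lambda_1$ and $\Lambda_2$ are multiples of the time integrals of the previous $\tr M_t$ and $|\Phi_t|$. With $\langle x\rangle=1+|x|$, the measure $\langle x\rangle^{-2}\Lambda_1+\langle x\rangle^{-1}\Lambda_2$ has a finite second moment. We normalize it and mix it in, at rest and with a small weight. Now $R_t=r_t\mu_t$ and
\begin{equation}\label{eq:growth}
|u|^2+|r|+|a|^2\leq C\langle x\rangle^2 .
\end{equation}
By \eqref{eq:g3}, $b$ is bounded.

\emph{Step 2: compact support.} Let $x\sim\mu_t$, let $\omega$ be independent and uniform on $\{\pm1\}^d$, and put $w=r_t(x)^{1/2}\omega$ and $v=u_t(x)+w$. Let $\zeta\in C_c^\infty(\R^d;[0,1])$ equal one on $B_1$, and put $\Theta(x)=\zeta(x/L)x$. Then $\Theta(\Omega)\subseteq\Omega$, $|D\Theta|\leq C$ and $|D^2\Theta|\leq C/\langle x\rangle$, uniformly in $L\geq1$. Define
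\[
X=\Theta(x),\qquad V=D\Theta\,v,\qquad A=D\Theta\,a+D^2\Theta(v,v)+\beta_L(t)\,D\Theta\,w .
\]
Testing \eqref{eq:g1} and \eqref{eq:g2} with $\phi\circ\Theta$ gives the two identities in \eqref{eq:kin} that involve $\phi$. The coefficient $\beta_L$ does not enter, because $\E[w\,|\,x]=0$. The remaining identity holds if we define $\beta_L$ by
\[
\beta_L\,\E|D\Theta\,w|^2=\tfrac12\int D\Theta^TD\Theta:\mathrm d\partial_tM_t-\E\big[V\cdot(D\Theta\,a+D^2\Theta(v,v))\big].
\]
Let $L\to\infty$. We use \eqref{eq:growth}, the bound by $\Lambda_1$, and the uniform integrability of $|x|^2$ along the curve. Uniformly in time, $\E|D\Theta\,w|^2\to\theta$ and the right-hand side tends to $b\sqrt\theta$. Hence $\beta_L\to b/\sqrt\theta$, $\E|A|^2\to\|a\|^2+b^2$ and $\E|V|^2\to e$. For fixed $L$ the triple $(X,V,A)$ is bounded. After multiplying it by a constant slightly below one, $X$ stays in a compact subset of $\Oi$.

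\emph{Step 3: smoothing.} For a smooth curve $z(t)$, the triple $(X+z,V+\dot z,A+\ddot z)$ again satisfies \eqref{eq:kin}. To see this, use the test functions $\phi(\cdot+z)$ and $\dot z\cdot\nabla\phi(\cdot+z)$, and the identity $\frac{\mathrm d}{\mathrm dt}\E V=\E A$. Let $z$ be an independent random parabola whose coefficients have a smooth density supported near zero. This makes the law smooth in $(x,v,A)$. Mixing over time changes as in Step 1 makes it smooth in $t$.
\end{proof}

\subsection{Collision paths}
A \emph{state} is a compactly supported probability measure on $\Oi\times\R^d$. Convergence of states means narrow convergence with supports in a fixed compact subset of $\Oi\times\R^d$.

\begin{dfntn}
Let $\Gamma:\R/\mathbb Z\to\Oi$ be a smooth embedding, let $c>0$, and let $u:\R/\mathbb Z\to\R^d$ be smooth with $\int u\cdot\Gamma'\d z=0$. The states
\[
\ell^-=(\Gamma,u+c\Gamma')_\#\mathrm dz,\qquad\ell^+=(\Gamma,u-c\Gamma')_\#\mathrm dz
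\]
form a \emph{loop pair}. A pair of states is \emph{admissible} if it is a limit of convex combinations of loop pairs and trivial pairs $(g,g)$.

A \emph{collision path} consists of times $0=s_0<\dots<s_n=1$ and of a random curve $X$ on each $[s_{j-1},s_j]$, called a \emph{piece}. Each piece is bounded in $C^2$ and takes values in a compact subset of $\Oi$. At each interior $s_j$, the laws of $(X,\dot X)$ from the left and from the right form an admissible pair. The action is the sum of $\E\int(|\ddot X|^2+\delta|\dot X|^2)\d t$ over the pieces.
\end{dfntn}

The condition on $u$ says that $\ell^-$ and $\ell^+$ have the same kinetic energy. Admissible pairs form a closed convex set.

\begin{lmm}\label{lem:loops}
A pair of states $(\nu^-,\nu^+)$ is admissible in each of the following cases.
\begin{itemize}
\item[(i)] $\nu^-$ is absolutely continuous, $\int\nabla\phi(x)\cdot v\d\nu^-=0$ for all smooth $\phi$, and $\nu^+$ is the image of $\nu^-$ under $v\mapsto-v$.
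\item[(ii)] Both states are even in $v$, and they have the same spatial marginal and the same kinetic energy.
\end{itemize}
\end{lmm}
\begin{proof}
(i) Choose a compact convex $D\subset\Oi$ and $L>0$ such that $\nu^-$ is supported in the interior of $D\times\bar B_L$. Consider closed piecewise affine curves $\gamma$ in $D$ with speed at most $L$ and arbitrary period. We claim that $\nu^-$ lies in the closed convex cone generated by the measures $(\gamma,\dot\gamma)_\#\mathrm dt$.

Let $g$ be continuous with $\int g(\gamma,\dot\gamma)\d t\geq0$ for all such curves. Define $\psi(x)$ as the infimum of $\int g(\gamma,\dot\gamma)\d t$ over the piecewise affine curves in $D$ with speed at most $L$ that lead from a fixed point to $x$. Closing a curve by a segment shows that $\psi$ is finite. Moreover,
\[
\psi(x+tv)\leq\psi(x)+\int_0^tg(x+sv,v)\d s\qquad\text{for }|v|\leq L,\ x,x+tv\in D .
\]
So $\psi$ is Lipschitz, and $\nabla\psi(x)\cdot v\leq g(x,v)$ at interior points of differentiability. Mollifying $\psi$ gives $\int\nabla\psi\cdot v\d\nu^-=0$, so $\int g\d\nu^-\geq0$. The claim follows from the Hahn--Banach theorem.

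After subdividing edges and moving the vertices slightly, each of these polygons has only finitely many self-intersections, all of them double points. Cutting at a double point splits the measure into those of two closed polygons. We may thus assume that all polygons are simple. Rounding the corners gives smooth embedded curves $\gamma$ of period $T$. Each defines a loop pair with $\Gamma(z)=\gamma(Tz)$, $c=1/T$ and $u=0$.

(ii) We may assume $\nu^-\neq\nu^+$. Couple the two states conditionally on $x$. Approximate the coupling by finitely many atoms $(x_j,v_j^-,v_j^+)$ with weights $\lambda_j$, distinct $x_j$, and $v_j^-\neq v_j^+$. Put $u_j=\frac12(v_j^-+v_j^+)$ and $w_j=\frac12(v_j^--v_j^+)$. Then $\sum\lambda_ju_j\cdot w_j$ tends to zero as the approximation is refined, while $\sum\lambda_j|w_j|^2$ stays bounded away from zero.

Take a simple closed polygon in $\Oi$ that contains each $x_j$ in the interior of an edge not parallel to $w_j$. Traverse it with unit speed, except on a segment of length $\varepsilon$ around each $x_j$. Traverse this segment in time $\lambda_j/\varepsilon$, and add to it $\varsigma(t)w_j$, where $\varsigma$ is a sawtooth with $\dot\varsigma=\pm1$ and $|\varsigma|\leq\varepsilon$ that vanishes at both ends. The resulting zigzag is a graph over the edge, so the curve $\gamma$ is simple for small $\varepsilon$. Put $u=\dot\varsigma\,u_j$ on the $j$-th zigzag and $u=0$ elsewhere. As $\varepsilon\to0$, the law of $(\gamma,u\pm\dot\gamma)$ at a uniform time converges to
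\[
\sum_j\tfrac12\lambda_j\big(\delta_{(x_j,v_j^\mp)}+\delta_{(x_j,-v_j^\mp)}\big),
\]
which is close to $\nu^\mp$ by evenness. Round the corners and mollify $u$. Finally, replace $u$ by $u-\kappa\dot\gamma$ with $\kappa=\int u\cdot\dot\gamma\,/\int|\dot\gamma|^2$. This number is arbitrarily small, and the result is a loop pair.
\end{proof}

\begin{lmm}\label{lem:split}
Every density $\sigma$ as in Lemma~\ref{lem:smooth} is approximated by collision paths.
\end{lmm}
\begin{proof}
Let $f_t=\int\sigma\d A$ and $q_t=\int(\partial_t+v\cdot\nabla_x+A\cdot\nabla_v)\sigma\d A$. By \eqref{eq:kin}, $q_t$ integrates to zero against $\phi(x)$, $v\cdot\nabla\phi(x)$ and $|v|^2$. Split $q_t=q^o+q^e$ into its odd and even parts in $v$. After normalization, the negative and positive parts $([q^o]_-,[q^o]_+)$ satisfy Lemma~\ref{lem:loops}(i), and $([q^e]_-,[q^e]_+)$ satisfy Lemma~\ref{lem:loops}(ii), unless they vanish.

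Let $\tau=1/n$ and $s_j=j\tau$. On $[s_{j-1},s_j]$, let particles start with the law $\sigma(s_{j-1})$ and move with constant acceleration $A$. They arrive with a phase space density $\tilde f_j$, and Taylor's formula gives
\[
f_{s_j}=\tilde f_j+\tau q_{s_j}+r_j,\qquad|r_j|\leq C\tau^2,\qquad\int r_j=0 .
\]
For small $\tau$, all these functions are supported in a fixed compact set $D\times\bar B_L\subset\Oi\times\R^d$. Fix $\omega$ so large that the closed $4L/\omega$-neighbourhood of $D$ lies in $\Oi$. We add two groups of auxiliary particles.

The first group absorbs the errors. For $0<j<n$, particles follow $t\mapsto x+\omega^{-1}v\sin\omega(t-s_j)$, with $(x,v)$ distributed according to $[r_j]_+$ for $t\leq s_j$ and according to $[r_j]_-$ for $t\geq s_j$. Their total mass is constant in time and is $O(\tau)$. With them, the phase space density jumps at $s_j$ by exactly $\tau q_{s_j}$.

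The second group provides collision partners. It follows $t\mapsto y+\omega^{-1}(w\sin\omega t+w'\cos\omega t)$, with $y$ uniform in the $2L/\omega$-neighbourhood of $D$ and $(w,w')$ uniform in the ball of radius $2L$ in $\R^{2d}$. Its phase space density is stationary and bounded below on $D\times\bar B_L$. A total mass $O(\tau)$ thus suffices to dominate $\tau(|q^o|+|q^e|)$ at all times.

Consequently, the densities before and after $s_j$ have the form $\tau[q^o]_\mp+\tau[q^e]_\mp+g$ with a common $g\geq0$. After normalizing the total mass, they form an admissible pair. The auxiliary particles have bounded $C^2$ norms and vanishing mass, so the curves and the actions converge as $\tau\to0$.
\end{proof}

\begin{lmm}\label{lem:perturb}
Let a piece have the end states $f,g$, and let $f_n\to f$ and $g_n\to g$. Then it is approximated by pieces with the end states $f_n,g_n$. This remains true if their time intervals are shorter by amounts that tend to zero.
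\end{lmm}
\begin{proof}
Restrict the piece to the shorter interval. Couple the new end values with the old ones so that their difference tends to zero in probability. Where the difference is below a small fixed threshold, add the cubic Hermite polynomial that corrects it. On the remaining event, use curves that quickly come to rest, move along a segment, and accelerate again. They can be chosen bounded in $C^2$ and inside a compact subset of $\Oi$, and the event has vanishing probability.
\end{proof}

\subsection{Ties between optimal plans}
We now realize a loop pair by two optimal plans with the same marginals. The following observation localizes the condition \eqref{eq:cm}.

\begin{lmm}\label{lem:short}
Consider at most $C/h$ pairs $(x_i,y_i)$ with $|y_i-x_i|\leq Ch$, and let $r>0$. If $h<r^2/(4C^3)$, they are cyclically monotone as soon as \eqref{eq:cm} holds for all cycles whose steps $|x_{i+1}-x_i|$ are all shorter than $r$.
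\end{lmm}
\begin{proof}
It suffices to consider cycles without repetition. With $\Delta_i=x_{i+1}-x_i$, a cycle that has a step of length at least $r$ satisfies
\[
\sum y_i\cdot\Delta_i=\sum\big((y_i-x_i)\cdot\Delta_i-\tfrac12|\Delta_i|^2\big)\leq\sum\big(|y_i-x_i|^2-\tfrac14|\Delta_i|^2\big)\leq C^3h-\tfrac14r^2<0.\qedhere
\]
\end{proof}

\begin{lmm}\label{lem:event}
Let $(\ell^-,\ell^+)$ be a loop pair and $s\in(0,1)$. There is a constant $C$ such that the following holds for all small $\tau$, all $n\geq n_0(\tau)$ and all $K\geq K_0(\tau,n)$. Let $t_k\leq s<t_{k+1}$. There are $N\leq CK$ incoming trajectories on $[s-\tau,t_{k+1}]$ and $N$ outgoing trajectories on $[t_k,s+\tau]$, each of mass $1/N$, with these properties.
\begin{itemize}
\item[(a)] The two families give the same measure at time $t_k$, and also at time $t_{k+1}$.
\item[(b)] Each family induces an optimal plan on every time step in its interval.
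\item[(c)] Velocities and accelerations are bounded by $C$, and the distance to the loop is at most $C\tau$.
\item[(d)] On a fixed neighbourhood of $s\pm\tau$, the trajectories form $n$ particles at distinct positions that do not depend on $K$. Their state at $s\pm\tau$ converges to $\ell^\pm$ as $\tau\to0$ and $n\to\infty$.
\end{itemize}
\end{lmm}
\begin{proof}
\emph{Step 1: the tie.} Choose $N$ to be a multiple of $n$ such that $2cNh\to1$ as $K\to\infty$. Indices are taken modulo $N$. Put
\[
p_i=\Gamma(i/N),\qquad p_i'=\tfrac12(p_i+p_{i+1})+h\big(u(i/N)-\kappa N(p_{i+1}-p_i)\big),
\]
where $\kappa$ is determined by
\begin{equation}\label{eq:tie}
\sum_ip_i'\cdot(p_{i+1}-p_i)=0 .
\end{equation}
Since $\int u\cdot\Gamma'=0$, we have $\kappa\to0$. Between $t_k$ and $t_{k+1}$, the incoming particles will move from $p_i$ to $p_i'$ and the outgoing ones from $p_{i+1}$ to $p_i'$. This gives (a).

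We construct the outgoing family forward in time from $t_k$, and the incoming family backward in time from $t_{k+1}$. Let $t\geq0$ be the elapsed time. The first step is $x_i\mapsto y_i$, with $(x_i,y_i)=(p_{i+1},p_i')$ in the first case and $(x_i,y_i)=(p_i',p_i)$ in the second. In both cases \eqref{eq:tie} reads
\begin{equation}\label{eq:tie2}
\sum_iy_{i+1}\cdot(x_{i+1}-x_i)=0 .
\end{equation}
Moreover, $x_i=\Gamma^K(i/N)$ and $y_i=x_i+hV^K(i/N)$ for smooth periodic functions with $\Gamma^K\to\Gamma$ and $V^K\to V=\pm u-c\Gamma'$ in $C^\infty$. The two cases can therefore be treated together.

\emph{Step 2: the trajectories.} For a constant $\Lambda$, put
\[
\Gamma_t^K=\Gamma^K+tV^K+\Lambda t(t-h)\Gamma',\qquad\Gamma_t=\Gamma+tV+\Lambda t^2\Gamma',
\]
\[
D(t)=c\int|\Gamma_t'|^2\d z,\qquad Z(t)=\int\partial_t\Gamma_t\cdot\Gamma_t'\d z .
\]
Then $Z(0)=-D(0)$ and $\dot Z(0)=2\Lambda\int|\Gamma'|^2$, while $\dot D(0)$ does not depend on $\Lambda$. Fix $\Lambda$ with $\dot D(0)+\dot Z(0)>0$. For small $\tau$, the curves $\Gamma_t$ are embedded and
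\begin{equation}\label{eq:margin}
\dot D+\dot Z>0,\qquad D-Z>0\qquad\text{on }[0,\tau].
\end{equation}
Let $\chi$ increase smoothly from $0$ to $1$ on $[\tau/3,2\tau/3]$ and be constant elsewhere. The $i$-th particle moves along
\[
\Gamma_t^K(z_i(t)),\qquad z_i(t)=(1-\chi(t))\frac iN+\chi(t)\frac1n\Big\lfloor\frac{ni}N\Big\rfloor .
\]
For $t\geq2\tau/3$ there are only $n$ particles, at mutual distances bounded below independently of $K$. On $[3\tau/4,7\tau/8]$ we use a cutoff to pass to the limit trajectories $\Gamma_t(j/n)$, with $t$ now measured from $s$. This correction tends to zero in $C^2$ as $K\to\infty$. Since $|\dot z_i|+|\ddot z_i|\leq C_\tau/n$, properties (c) and (d) hold for large $n$. By Lemma~\ref{lem:short}, (b) holds for $t\geq2\tau/3$.

\emph{Step 3: the two cyclic shifts.} Consider a step from $t\leq2\tau/3$ to $t+h$. Denote the positions again by $x_i$ and $y_i=x_i+hv_i$, and put $\Delta_i=x_{i+1}-x_i$. We claim that
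\begin{equation}\label{eq:shifts}
\sum y_i\cdot\Delta_i\leq0\leq\sum y_{i+1}\cdot\Delta_i .
\end{equation}
This is equivalent to the nonnegativity of the two quantities
\[
P^-=\frac1{2h}\sum|\Delta_i|^2-\sum v_i\cdot\Delta_i,\qquad P^+=\frac1{2h}\sum|\Delta_i|^2+\sum v_{i+1}\cdot\Delta_i .
\]
For $t\leq\tau/4$ we have $z_i=i/N$. Then $P^\pm$ are polynomials in $t$ of degree at most four, and their coefficients converge to those of $D\pm Z$. By \eqref{eq:margin}, $P^-$ is positive and $P^+$ is increasing for large $K$. Moreover, $P^+(0)=0$ by \eqref{eq:tie2}.

For $t\geq\tau/4$, group the indices into $n$ blocks of length $N/n$. Over the $j$-th block the $\Delta_i$ sum to $\Gamma_t^K(\frac{j+1}n)-\Gamma_t^K(\frac jn)$. On this block $v_i$ and $v_{i+1}$ equal $\partial_t\Gamma_t(j/n)+O_\tau(1/n)+o(1)$, where $o(1)$ refers to $K\to\infty$. Also $\sum|\Delta_i|\leq C$. Applying the Cauchy--Schwarz inequality in each block, we get
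\[
P^\pm\geq D(t)\pm Z(t)-O_\tau(1/n)-o(1).
\]
By \eqref{eq:margin}, $D\pm Z$ has a positive minimum on $[\tau/4,\tau]$. This proves \eqref{eq:shifts} for large $n$ and $K$.

\emph{Step 4: all other cycles.} For small $\tau$ and large $K$ there are $\beta,r>0$, independent of $n$ and $K$, with two properties. The tangents $(\Gamma_t^K)'(z)$ and $(\Gamma_{t'}^K)'(z')$ have a positive inner product if $|z-z'|\leq3\beta$. And $|\Gamma_t^K(z)-\Gamma_t^K(z')|<r$ implies $|z-z'|<\beta$ modulo one. Let $n>1/\beta$. Since $z_i$ is nondecreasing in $i$ and $0\leq i/N-z_i<1/n$, we obtain
\begin{equation}\label{eq:monge}
(y_{l+1}-y_l)\cdot\Delta_{l'}\geq0\qquad\text{if }i\leq l,l'<j\text{ and }j-i\leq2\beta N .
\end{equation}
By \eqref{eq:shifts} and \eqref{eq:monge}, there is a periodic sequence $\psi_l$ with $y_l\cdot\Delta_l\leq\psi_{l+1}-\psi_l\leq y_{l+1}\cdot\Delta_l$. Summing and using \eqref{eq:monge} again gives
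\[
y_i\cdot(x_j-x_i)\leq\psi_j-\psi_i\leq y_j\cdot(x_j-x_i)\qquad\text{for }0\leq j-i\leq2\beta N .
\]
Hence $y_i\cdot(x_j-x_i)\leq\psi_j-\psi_i$ whenever $|x_i-x_j|<r$. So \eqref{eq:cm} holds for all cycles with steps shorter than $r$, and Lemma~\ref{lem:short} yields (b).
\end{proof}

\begin{prpstn}[Upper bound]\label{prop:limsup}
Every collision path is approximated by discrete paths $\bm\mu^K$, $K\to\infty$.
\end{prpstn}
\begin{proof}
\emph{Step 1: one loop at a time.} By Lemma~\ref{lem:perturb}, we may assume that each jump is a convex combination of finitely many loop pairs and a trivial pair. Suppose that the jump at time $s$ involves $J$ loops. On $[s,s+(J+1)\tau]$ let all particles move along straight lines, and let those of the $i$-th loop perform their jump at time $s+i\tau$. As $\tau\to0$, the end states converge to the two original states, so Lemma~\ref{lem:perturb} reconnects the adjacent pieces. We may thus assume that every jump has the form
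\[
\lambda(\ell^-,\ell^+)+(1-\lambda)(g,g),\qquad0\leq\lambda\leq1 .
\]
The times $0$ and $1$ are treated as jumps with $\lambda=0$.

\emph{Step 2: near the jumps.} Approximate $g$ by finitely many particles at distinct positions off the loop, and let them move along straight lines on $[s-\tau,s+\tau]$. For the mass $\lambda$ use the trajectories of Lemma~\ref{lem:event}. For small $\tau$, the former particles keep a positive distance from each other and from the latter. By Lemma~\ref{lem:short}, all steps are optimal for large $K$. The action on this interval is $O(\tau)$. The states at $s\pm\tau$ do not depend on $K$, consist of finitely many particles at distinct positions, and are arbitrarily close to the original ones. We reconnect the pieces by Lemma~\ref{lem:perturb}.

\emph{Step 3: between the jumps.} Approximate a piece on $[s',s'']$ by finitely many weighted curves $\gamma_i$ with the same end states. By a modification that is small in $H^2$, we may assume that near $s'$
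\[
\gamma_i(t)=\gamma_i(s')+(t-s')\dot\gamma_i(s')+(t-s')^2\xi_i
\]
with distinct vectors $\xi_i$, and likewise near $s''$. Curves with the same initial position also have the same initial velocity, so the curves can meet in $(s',s'')$ only within a compact subinterval. Add $\rho(t)\eta_i$ to $\gamma_i$, where $\rho\in C_c^\infty(s',s'')$ is positive on this subinterval. A meeting then forces $\eta_i-\eta_j$ to lie on the curve $(\gamma_j-\gamma_i)/\rho$, which is a null set because $d\geq2$. For almost all small $\eta_i$, the curves therefore do not meet in $(s',s'')$.

For large $K$ all steps are optimal by Lemma~\ref{lem:short}. Indeed, away from $s'$ and $s''$ the particles are uniformly separated. Near these times they form separated clusters. Within a cluster, a step has the form $x+\lambda\xi_i\mapsto y+\lambda'\xi_i$ with $\lambda,\lambda'\geq0$, which is cyclically monotone.

\emph{Step 4: the energy.} Let $\mu_k$ be the distribution of all particles at time $t_k$. For $\Pi_k$ take their joint distribution at $t_{k-1},t_k,t_{k+1}$. At a jump in $[t_k,t_{k+1})$, use the incoming trajectories for $\Pi_k$ and the outgoing ones for $\Pi_{k+1}$. By Lemma~\ref{lem:event}(a) and the optimality of all steps, $\Pi_k\in U_k$ for every $k$. Now \eqref{eq:FG2}, \eqref{eq:jensen} and Jensen's inequality for the path energy bound $\FG^{\delta,K}(\bm\mu^K)$ by the action of the trajectories. Both this action and the curve are as close to the original ones as we like. A diagonal argument concludes the proof.
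\end{proof}

\begin{rmrk}\label{rem:ends}
The proof applies on any subinterval of $[0,1]$. If an end state already consists of finitely many particles at distinct positions, Step 2 can leave it unchanged.
\end{rmrk}

\section{Convergence of generalized discrete splines}\label{sec:conv}
We can now state the main result.

\begin{thrm}[$\Gamma$-convergence and convergence of discrete minimizers]\label{thm:main}
Let $d\geq2$, $\delta\geq0$ and $\mu\in C([0,1];\PP(\Omega))$.
\begin{itemize}
\item[(i)] If $\bm\mu^K\to\mu$, then $\liminf_K\FG^{\delta,K}(\bm\mu^K)\geq\G^\delta(\mu)$.
\item[(ii)] There are $\bm\mu^K\to\mu$ with $\lim_K\FG^{\delta,K}(\bm\mu^K)=\G^\delta(\mu)$. If $\G^\delta(\mu)$ is finite, it is attained by a gas flow.
\item[(iii)] Let $\Omega$ be compact, and let key frames $\bar\mu_1,\dots,\bar\mu_I\in\PP(\Omega)$ be given at distinct rational times $\bar t_i$. Consider those $K$ for which all $K\bar t_i$ are integers. Then $\G^\delta$ has a minimizer subject to $\mu_{\bar t_i}=\bar\mu_i$, and there are $\bar\varepsilon_K\to0$ with the following property. If $\bar\varepsilon_K\leq\varepsilon_K\to0$, the infima of $\FG^{\delta,K}$ subject to $\W(\mu_{K\bar t_i},\bar\mu_i)\leq\varepsilon_K$ converge to this minimum. Every sequence of asymptotically minimizing discrete paths has a subsequence that converges to a minimizer.
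\end{itemize}
\end{thrm}
\begin{proof}
Part (i) is Proposition~\ref{prop:liminf}. If $\G^\delta(\mu)=\infty$, any sequence converging to $\mu$ serves in (ii). Otherwise the sequence is provided by Lemma~\ref{lem:smooth}, Lemma~\ref{lem:split} and Proposition~\ref{prop:limsup}. Applying Proposition~\ref{prop:liminf} to it gives a minimizing gas flow.

For (iii), discrete paths of bounded energy are uniformly Lipschitz by Proposition~\ref{prop:liminf}, and $\PP(\Omega)$ is compact. So they are relatively compact, and by (i) and (ii) the sublevel sets of $\G^\delta$ are compact. Example~\ref{ex:P}, applied to random curves that come to rest at each key frame, gives an interpolating curve of finite energy. Hence a minimizer exists. Let $\bar\varepsilon_K$ be the distance between this minimizer and its recovery sequence from (ii). The recovery sequence satisfies the discrete constraints, which gives the upper bound for the infima. Compactness and (i) give the remaining claims.
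\end{proof}

By Theorem~\ref{thm:main}, the zeros of $\G$ are exactly the limits of discrete paths whose energy $\FG^K$ tends to zero. They can be recognized from the distance alone.

\begin{thrm}[Curves of zero energy]\label{thm:zero}
A curve $\mu\in C([0,1];\PP(\Omega))$ satisfies $\G(\mu)=0$ if and only if there is a constant $e\geq0$ such that
\[
t\mapsto\W^2(\mu_t,\nu)-e\,t^2
\]
is concave for every $\nu\in\PP(\R^d)$ and affine for $\nu=\delta_0$.
\end{thrm}
\begin{proof}
The condition says that $\int|x|^2\d\mu_t$ has the second derivative $2e$ and that $t\mapsto\Cov(\mu_t,\nu)$ is convex for every $\nu$.

Let $\G(\mu)=0$. There is a gas flow with $a=0$ and $b=0$, so $e$ is constant. Equations \eqref{eq:g1} and \eqref{eq:g2} with $\phi=|x|^2$ give the first property. Take a recovery sequence and $\Pi_k\in U_k$ with $h\sum\E_k|A|^2\to0$. Couple $y\sim\nu$ optimally to $x$. Then
\[
\Cov(\mu_{k+1},\nu)-2\Cov(\mu_k,\nu)+\Cov(\mu_{k-1},\nu)\geq h^2\,\E_k[A\cdot y].
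\]
Since $h\sum|\E_k[A\cdot y]|\to0$, the limit function is convex.

Conversely, assume the condition and let $\mu_k=\mu_{t_k}$. The functions $\E_k[x^-+x^+\,|\,x]$, as $\Pi_k$ ranges over all couplings, form a convex and weakly compact subset of $L^2(\mu_k;\R^d)$. Suppose that it does not contain $x\mapsto2x$. Then some $\xi\in L^2(\mu_k;\R^d)$ separates the two, and with $\nu=\xi_\#\mu_k$ we get
\[
2\int\xi\cdot x\d\mu_k>\sup_{\Pi_k}\E_k[\xi(x)\cdot(x^-+x^+)]=\Cov(\mu_{k-1},\nu)+\Cov(\mu_{k+1},\nu)\geq2\Cov(\mu_k,\nu)\geq2\int\xi\cdot x\d\mu_k .
\]
This is impossible, so there is a coupling with $\E_k[A\,|\,x]=0$. For it, \eqref{eq:taylor} with $\phi=|x|^2$ gives $e_k=e$. Lemma~\ref{lem:limit} yields measures with $\Phi=0$ and constant $e$. Then $S=0$ in Lemma~\ref{lem:linear}.
\end{proof}

\begin{rmrk}
For a geodesic of speed $\sqrt e$, the concavity is the curvature inequality \cite[Thm.~7.3.2]{AGS}. For curves of constant speed $\sqrt e$, it is the condition by which Perelman and Petrunin \cite{PP} define quasigeodesics. Here the speed may be smaller than $\sqrt e$, because energy can be stored as heat. The theorem applies in particular to all curves of Example~\ref{ex:euler}.
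\end{rmrk}

\section{The case of Gaussian distributions}\label{sec:gauss}
In this section $\Omega=\R^d$.

\subsection{Diagonal covariance matrices}
Let $\mu_t=\mathcal N(0,\operatorname{diag}(\sigma_1^2,\dots,\sigma_d^2))$ with $\sigma_j\in H^2(0,1)$ positive on $[0,1]$. When the discrete paths are restricted to diagonal Gaussians, the limit energy found in \cite{JRE} is $\int\sum_j\ddot\sigma_j^2\d t$. It corresponds to the choice $\theta_j=0$ in the following formula.

\begin{prpstn}
We have
\[
\G(\mu)=\min\int_0^1\Big(\sum_j\Big(\ddot\sigma_j-\frac{\theta_j}{\sigma_j}\Big)^2+b^2\Big)\d t ,
\]
where the minimum is taken over integrable $\theta_j\geq0$ and $b\in L^2(0,1)$ such that $\theta=\sum_j\theta_j$ satisfies
\begin{equation}\label{eq:heat}
\tfrac12\dot\theta+\sum_j\theta_j\,\dot\sigma_j/\sigma_j=b\sqrt\theta .
\end{equation}
In particular, $\G(\mu)=0$ if and only if every $\sigma_j$ is convex and $\sum_j\sigma_j^2$ is a polynomial of degree at most two.
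\end{prpstn}
\begin{proof}
Put $\alpha_j=\ddot\sigma_j-\theta_j/\sigma_j$. The fields $u_j=\dot\sigma_jx_j/\sigma_j$, $a_j=\alpha_jx_j/\sigma_j$ and $R=\operatorname{diag}(\theta_j)\mu$ satisfy \eqref{eq:g1} and \eqref{eq:g2}, and \eqref{eq:g3} becomes \eqref{eq:heat}. This gives one inequality.

Conversely, consider any gas flow $(u,a,\hat R,\hat b)$ over $\mu$, and let $\hat\theta=\tr\hat R_t(\R^d)$. Let $P$ be the orthogonal projection in $L^2(\mu_t)$ onto the span of the $d$ orthonormal fields $\nabla x_j^2/(2\sigma_j)$. Put $\theta_j=(M_t)_{jj}(\R^d)-\dot\sigma_j^2$. Testing with $x_j^2$ shows that $Pu$ has the coefficients $\dot\sigma_j$ and $Pa$ has the coefficients $\alpha_j$. Hence $\theta_j\geq0$ and $\theta=\|u-Pu\|^2+\hat\theta$. By \eqref{eq:g3}, the left-hand side of \eqref{eq:heat} equals
\[
\langle u-Pu,a-Pa\rangle+\hat b\sqrt{\hat\theta}.
\]
This is $b\sqrt\theta$ for some $b$ with $b^2\leq\|a-Pa\|^2+\hat b^2$. Therefore $\sum\alpha_j^2+b^2\leq\|a\|^2+\hat b^2$.

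The minimum vanishes if and only if $\theta_j=\sigma_j\ddot\sigma_j\geq0$ and $\sum_j(\dot\sigma_j^2+\sigma_j\ddot\sigma_j)$ is constant.
\end{proof}

\subsection{Gaussian key frames}
We close with an interpolation problem in which the key frames are matched exactly, as in \cite[Def.~3.8]{JRE} with natural boundary conditions. Let $\mu,\nu\in\PP(\R^d)$ be invariant under $x\mapsto-x$ and have second moment one. For instance, they can be centered Gaussians whose covariance matrices have trace one. For $K\in4\mathbb N$ we prescribe
\begin{equation}\label{eq:frames}
(2\,\mathrm{id})_\#\mu,\quad\mu,\quad\nu,\quad(2\,\mathrm{id})_\#\nu\qquad\text{at the times}\qquad0,\quad\tfrac14,\quad\tfrac34,\quad1 .
\end{equation}

\begin{thrm}\label{thm:frames}
Let $\kappa=16\big(\sqrt{1+\frac34\W^2(\mu,\nu)}-1\big)^2$.
\begin{itemize}
\item[(i)] Subject to \eqref{eq:frames}, $\limsup_K\inf\FG^{\delta,K}\leq16\delta$.
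\item[(ii)] Every random curve with the laws \eqref{eq:frames} has $\E\int|\ddot X|^2\d t\geq\kappa$. Every discrete path of absolutely continuous measures satisfying \eqref{eq:frames} has $\FG^K\geq\kappa$.
\end{itemize}
Consequently, if $16\delta<\kappa$ and $K$ is large, every generalized discrete spline through \eqref{eq:frames} contains a measure that is not absolutely continuous.
\end{thrm}
\begin{proof}
(i) Approximate $\mu$ by a finitely supported even measure with second moment one, and let $(X,X')$ be an optimal coupling of the two. Let $\chi$ increase smoothly from $0$ to $1$ on $[\frac14,\frac13]$ and be constant elsewhere. Put
\[
X_t=(2-4t)\big((1-\chi(t))X+\chi(t)X'\big),\qquad0\leq t\leq\tfrac12 .
\]
Define the curve on $[\frac12,1]$ symmetrically, starting from $\nu$. It has the laws \eqref{eq:frames}, and its action tends to $16\delta$ as the approximations are refined. For $t,t'<\frac12$, the variables $X_t$ and $X_{t'}$ are positive multiples of two convex combinations of $X$ and $X'$. So they are optimally coupled, and the same holds after time $\frac12$.

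At time $\frac12$ all the mass is at the origin, and the two states are even in $v$ and have the same kinetic energy. They form an admissible pair by Lemma~\ref{lem:loops}(ii). At the times $\frac38$ and $\frac58$ there are finitely many particles at distinct positions. We sample the curve outside $[\frac38,\frac58]$, and inside we apply Proposition~\ref{prop:limsup} with Remark~\ref{rem:ends}.

(ii) For absolutely continuous measures the optimal plans are unique. Gluing them gives random variables $X_0,\dots,X_K$ such that $\FG^K$ equals
\[
Q=K^3\sum_k\E|X_{k+1}-2X_k+X_{k-1}|^2 .
\]
By \eqref{eq:jensen}, sampling a random curve gives such variables with $Q\leq\E\int|\ddot X|^2\d t$. The Green's function of the second difference quotient is bounded by $\frac14$, so
\[
\big\|X_{K/4}-\tfrac34X_0-\tfrac14X_K\big\|_{L^2}\leq\tfrac14\sqrt Q .
\]
On the other hand, $\|X_{K/4}\|_{L^2}=1$. By evenness, $\E[X_0\cdot X_K]\geq-4\,\Cov(\mu,\nu)$, and therefore
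\[
\big\|\tfrac34X_0+\tfrac14X_K\big\|_{L^2}^2\geq\tfrac52-\tfrac32\Cov(\mu,\nu)=1+\tfrac34\W^2(\mu,\nu).
\]
The triangle inequality gives $Q\geq\kappa$.
\end{proof}

\begin{rmrk}
The bound (ii) also holds for the variant of \eqref{eq:FG2} in which neighbouring terms must use the same optimal plan, since these plans can be glued. The collisions thus come precisely from the independent choice of barycenters in \eqref{eq:FG}. Our results make no assertion about the energy with ordinary barycenters or about the entropy regularized scheme of \cite{JRE}. We have also not determined whether one may take $\varepsilon_K=0$ in Theorem~\ref{thm:main}(iii) for arbitrary key frames.
\end{rmrk}

\end{document}
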